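# Planning Against Posterior-Lipschitz Adversaries: A Curvature Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior-Lipschitz adversary reacts to its Bayesian forecast of the learner's next action. Known policy regret bounds against such adversaries assume that the best policy in a given model can be found. We determine the cost of finding it when the learner sees the state exactly. For every non-constant Lipschitz response, approximate planning is NEXP-complete. When the adversary affects only a stage payoff, there are exactly three cases. Planning is in P if that payoff is affine in the forecast, PSPACE-complete if it is concave but not affine, and NEXP-complete otherwise. For a logit opponent in matching pennies, the jump from PSPACE to NEXP occurs at rationality $\beta^\star\approx2.3994$. All three cases admit $\widetilde O(\sqrt T)$ policy regret, so the separation is purely computational.

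## 1 Introduction

A decision maker who announces a policy changes what others expect. An inspector does well when firms fail to predict her next move, and a central bank does well when markets predict its move correctly. In both cases the other side knows the policy, sees part of the situation, and acts on a forecast.

Anonymous (n.d.) models such interactions by partially observable Markov games (POMGs) with a *posterior-Lipschitz* adversary. That work and Arora (2026) prove $\widetilde O(\sqrt T)$ policy regret under weakly revealing observations. Both algorithms repeatedly maximize the value that a policy earns against the response it provokes.

There is reason to hope that this step is manageable. For a fixed policy the game folds into a POMDP, and informative observations make POMDP planning quasi-polynomial (Golowich et al., 2023). However, the POMDP changes with the policy. We therefore ask: *against which posterior-Lipschitz adversaries can the comparator in policy regret be computed, or even written down?*

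We answer this for every fixed response curve, with a learner that observes the state.

1. **A trichotomy.** Suppose the learner controls the state and also plays a fixed stage game with the adversary. Let $u(\sigma)$ be its expected stage payoff when the forecast is $\sigma$. Planning is in P, PSPACE-complete or NEXP-complete, according as $u$ is affine, concave but not affine, or not concave (Theorem 1).
2. **A dichotomy for general games.** If the adversary can influence transitions, every non-constant response makes planning NEXP-complete, however small its Lipschitz constant (Theorem 2).
3. **Consequences for policy regret.** The three cases share a $\sqrt T$ regret bound. Under standard complexity assumptions, no such bound is attainable with polynomial-size circuit policies in the second case, or with polynomial-space policies in the third (Theorem 3).

### 1.1 Overview of Techniques

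- **Linearizing at the forecast.** For concave $u$, tangents at the current forecasts give an ordinary reward whose value dominates the true value. Running Hedge at every history then converges in a number of iterations independent of the number of histories.
- **Concavity penalizes leaks.** Any failure of convexity lets us charge the learner for revealing a secret through its behavior. A fully informed learner must then act as if it did not know the secret.
- **Non-concavity compares counterfactual answers.** Any failure of concavity lets us charge for conflicting answers in two situations that the adversary cannot distinguish. With private sensor noise, these comparisons verify an exponentially long proof stored in the policy.

### 1.2 Related Work

**Policy regret.** The criterion is due to Arora et al. (2012), and Nguyen-Tang & Arora (2024) brought it to Markov games. The guarantees of Anonymous (n.d.) and Arora (2026) for POMGs are statistical. Su & Vlatakis-Gkaragkounis (2026) prove NP-hardness of optimizing against a different class of opponents, mean-based learners.

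**Planning under partial observability.** POMDP planning is PSPACE-complete (Papadimitriou & Tsitsiklis, 1987), and decentralized planning is NEXP-complete (Bernstein et al., 2002). PSPACE-hardness is known for observable games without information sharing (Liu & Zhang, 2023) and for a principal who sees the state (Gan et al., 2023). It is also known for observer-aware planning, in which the observer uses a fixed model of the agent (Miura & Zilberstein, 2021). Berwanger & van den Bogaard (2015) obtain lower bounds from agreement across indistinguishable plays. The role of concavity for belief-dependent payoffs is familiar from Bayesian persuasion (Kamenica & Gentzkow, 2011).

**Borrowed tools.** Our planner combines the linearization of convex MDPs (Zahavy et al., 2021) with per-state experts (Even-Dar et al., 2009). Multiplicative weights have given PSPACE upper bounds before (Gutoski & Wu, 2013). Our reductions use the hidden clause of Papadimitriou & Tsitsiklis (1987), the dependency formulas of Peterson & Reif (1979), and the PCP of Ben-Sasson & Viola (2014).

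## 2 Problem Setup and Preliminaries

A game $\mathcal M$ has a horizon $H$, a set of $S$ states, and action sets $\mathcal A,\mathcal B$ with $A=|\mathcal A|\ge2$. It specifies an initial law, transitions $\mathbf T_h(\cdot\mid s,a,b)$, rewards $R_h(s,a,b)\in[0,2]$, and a finite-valued *sensor* $\mathbf E_h(\cdot\mid s)$. These are given as rational tables of total length $|\mathcal M|$.

**Interaction protocol.** At step $h$ the learner sees $s_h$, and the adversary sees $o_h\sim\mathbf E_h(\cdot\mid s_h)$. They then act simultaneously. Their histories are $\tau_A=(s_1,a_1,\dots,s_h)$ and $\tau_B=(o_1,b_1,\dots,o_h)$, and nothing else is disclosed during the episode. The learner's emission matrix is the identity, so the game is one-step weakly revealing with the best possible constant, $1$.

**Policies and forecasts.** The learner may use any randomized history-dependent policy $\pi$. The adversary's *forecast* is
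$$\sigma_h=\mathbb E[\pi_h(\cdot\mid\tau_A)\mid\tau_B]\in\Delta(\mathcal A).$$
This is the posterior-predictive policy of Anonymous (n.d.). The adversary's own action probabilities cancel in Bayes' rule, so the forecast at $\tau_B$ depends only on $\pi$ and the world. If all remaining weights vanish, we take it to be uniform.

**Policy regret and planning.** Let $V(\pi)$ be the expected total reward against the response to $\pi$, and let $V^\star=\sup_\pi V(\pi)$. Our adversaries respond to the current policy, so
$$\mathrm{PR}(T)=\sum_{t=1}^T\big(V^\star-V(\pi^t)\big).$$
*Planning* is the following promise problem. Given $\mathcal M$, a rational $v$, and $1/\varepsilon$ in unary, distinguish $V^\star\ge v+\varepsilon$ from $V^\star\le v$.

## 3 Structural Assumptions

### 3.1 Adversary Behavior Model

**Assumption 1.** *The adversary draws $b_h\sim\varphi(\sigma_h)$, where the response curve $\varphi:\Delta(\mathcal A)\to\Delta(\mathcal B)$ is $L$-Lipschitz in $\ell_1$. At rational points, $\varphi$ can be evaluated within $\eta$ in time polynomial in the input length and $1/\eta$.*

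This adversary is stationary, has memory one, and is posterior-Lipschitz. The action sets and $\varphi$ are fixed and are not part of the input.

### 3.2 Single-Controller Games

**Definition 1.** *Fix a rational stage payoff $w:\mathcal A\times\mathcal B\to[0,1]$. A game is single-controller if its transitions do not depend on $b$ and*
$$R_h(s,a,b)=r_h(s,a)+\lambda_h\,w(a,b),\qquad r_h(s,a),\ \lambda_h\in[0,1].$$
*Its payoff curve is $u(\sigma)=\sum_{a,b}\sigma(a)\,\varphi(\sigma)(b)\,w(a,b)$.*

The curve $u$ takes values in $[0,1]$ and is $K$-Lipschitz for $K=\lceil L\rceil+1$. Constants below may depend on $\varphi$ and $w$.

**Example 1 (Linear response).** If $\varphi(\sigma)=\Phi\sigma$, then $u(\sigma)=\sigma^\top w\Phi\sigma$. Take binary actions, $\Phi=I$ and $p=\sigma(1)$. Paying the learner when $b=1$, when $b\ne a$, or when $b=a$ gives, respectively,
$$u=p,\qquad u=2p(1-p),\qquad u=1-2p(1-p).$$

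**Example 2 (Logit response).** In matching pennies, $w(a,b)=\mathbf 1\{a\neq b\}$. A zero-sum opponent with rationality $\beta$ plays $\varphi(\sigma)(b)\propto e^{\beta\sigma(b)}$. With $x=\sigma(1)-\sigma(0)$,
$$u=\tfrac12\big(1-x\tanh(\beta x/2)\big).$$

## 4 Main Results

### 4.1 A Polynomial-Space Planner for Concave Payoff Curves

For $x\in\mathbb R_+^A$, put $U(x)=\|x\|_1\,u(x/\|x\|_1)$ and $U(0)=0$. Let $x^\pi(o_{1:h})$ be the vector of joint probabilities $\Pr^\pi(o_{1:h},\,a_h=\cdot)$.

**Lemma 1 (Value representation).** *In a single-controller game,*
$$V(\pi)=\sum_h\mathbb E\big[r_h+\lambda_hu(\sigma_h)\big]=\sum_h\Big(\mathbb E\,r_h+\lambda_h\sum_{o_{1:h}}U\big(x^\pi(o_{1:h})\big)\Big).\tag{1}$$
*The function $U$ is $(1+2K)$-Lipschitz. If changing the policy and transitions changes the law of the state-action trajectory from $P$ to $P'$, the value changes by at most $(2+2K)H\|P-P'\|_1$.*

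**Lemma 2 (Finitely many tangents).** *Let $u$ be concave, $C=2K+3$ and $\eta\in(0,1]$. In time $\mathrm{poly}(1/\eta)$ one can compute a finite rational set $\mathcal G\subset[-C,C]^A$ such that $\hat u=\min_{g\in\mathcal G}\langle g,\cdot\rangle$ is uniformly within $O(\eta)$ of $u$.*

Write $\hat V$ for (1) with $\hat u$ in place of $u$.

---
**Algorithm 1** Forecast-linearized Hedge

**Require:** game $\mathcal M$, set $\mathcal G$, and a power of two $N$.

1. Set $G=(1+C)H$ and $\gamma=G^{-1}\sqrt{(\log A)/N}$.
2. **For** $n=1,\dots,N$:
   - At each learner history $\tau$, take the distribution proportional to $\exp\big(\gamma\sum_{i<n}Q^i(\tau,\cdot)\big)$. Round it deterministically to a distribution $\pi^n(\cdot\mid\tau)$ with denominator $N$, with $\ell_1$ error at most $2A/N$.
   - For each $h$ and $o_{1:h}$, let $g^n(o_{1:h})$ be the first $g\in\mathcal G$ minimizing $\langle g,x^{\pi^n}(o_{1:h})\rangle$.
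   - Let $Q^n$ be the action-value function of $\pi^n$ for the reward $r_h(s_h,a)+\lambda_h\,\mathbb E[g^n(o_{1:h})(a)\mid s_{1:h}]$.
3. **Return** an iterate maximizing $\hat V(\pi^n)$.
---

The tables are exponentially large, so their entries are recomputed when needed.

**Lemma 3 (Convergence and space).** *The returned policy is $O(H^2/\sqrt N)$-optimal for $\hat V$. Its value and action probabilities are computable in space $\mathrm{poly}(|\mathcal M|,1/\eta,N)$.*

### 4.2 Complexity Classification

**Theorem 1 (Curvature trichotomy).** *Fix any $\varphi$ satisfying Assumption 1 and any stage payoff $w$. Planning in single-controller games is*

1. *in P, if $u$ is affine;*
2. *PSPACE-complete, if $u$ is concave and not affine;*
3. *NEXP-complete, if $u$ is not concave.*

The three payoffs of Example 1 fall into the three cases in order. Thus, against one and the same adversary, being predictable is harder than being unpredictable unless NEXP = PSPACE.

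**Corollary 1 (A threshold in rationality).** *Let $\beta^\star\approx2.3994$ be the positive solution of $\beta\tanh(\beta/2)=2$. For fixed rational $\beta$, planning in Example 2 is in P if $\beta=0$, PSPACE-complete if $0<\beta\le\beta^\star$, and NEXP-complete if $\beta>\beta^\star$.*

*Proof.* With $y=\beta x/2$, we have $u''(x)=-\frac\beta2\operatorname{sech}^2(y)(1-y\tanh y)$ on $[-1,1]$. The function $y\tanh y$ increases with $|y|$. ∎

The proof of Theorem 1(2) needs only that $u$ is Lipschitz and can be evaluated. It therefore also covers the exact best response, for which $u=\min_a\sigma(a)$. At $\beta=\infty$ the problem returns to PSPACE.

**Theorem 2 (General games).** *Fix any $\varphi$ satisfying Assumption 1. Planning in general games is in P if $\varphi$ is constant and NEXP-complete otherwise. Hardness holds even when rewards depend only on the learner's observation.*

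In the single-controller setting, the top class also requires the adversary's signal to be private.

**Proposition 1.** *For single-controller games with a deterministic sensor, planning is in PSPACE for every $u$.*

### 4.3 Policy Regret Bounds

A learner uses *circuit policies* if each $\pi^t$ is a randomized circuit of size $\mathrm{poly}(|\mathcal M|,T)$ mapping histories to actions. It uses *polynomial-space policies* if each $\pi^t$ is a program of length and space $\mathrm{poly}(|\mathcal M|,T)$ that writes its action probabilities in binary. It has *low regret* if, for some $c>0$, it satisfies $\mathbb E\,\mathrm{PR}(T)\le\mathrm{poly}(|\mathcal M|)\,T^{1-c}$ on all games.

**Theorem 3.** *Fix $\varphi$ and $w$, and consider single-controller games.*

1. *When only the transitions are unknown, some learner achieves $\mathbb E\,\mathrm{PR}(T)=\widetilde O(H^2S\sqrt{AT})$. It runs in polynomial time if $u$ is affine, and in polynomial space if $u$ is concave.*
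2. *If $u$ is concave and not affine, no learner using circuit policies has low regret unless PSPACE = MA.*
3. *If $u$ is not concave, no learner using polynomial-space policies has low regret unless NEXP = PSPACE.*

*Parts 2 and 3 hold even if the learner knows the game and has unlimited time between episodes.*

Part 1 uses standard optimism. We include it to show that the obstacles in parts 2 and 3 are not statistical.

**Comparison with prior work.** The hardness results in Section 1.2 concern whole model families. Theorem 1 classifies each fixed adversary and stage game, with matching upper bounds. A convex $u$ can be viewed as the payoff from a best-responding teammate, so that subcase is related to decentralized control. Theorem 1(3) covers every failure of concavity, including those caused by zero-sum opponents.

Theorem 2 applies to the optimistic step of Anonymous (n.d., Algorithm 1, line 8) over the class of all policies, even with a single candidate model. Unless NEXP = PSPACE, that step has no polynomial-time reduction to POMDP planning.

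**Proof overview of Theorem 1.**

1. **Continuity (Appendix A)** gives the affine case and membership in NEXP.
2. **Linearization (Appendix B)** gives membership in PSPACE.
3. **Restriction to a segment (Appendix C)** turns any curvature into a quantitative test.
4. **Two reductions (Appendices D and E)** use these tests to verify interactive proofs and exponentially long proofs.

## 5 Conclusion and Discussion

Posterior-Lipschitzness and revealing observations do not make policy regret minimization computationally tractable. In single-controller games, the cost is decided by the curvature of the payoff curve.

Our lower bounds concern inverse-polynomial accuracy and unrestricted policies. We have not settled accuracy $\varepsilon H$ for constant $\varepsilon$. It is also open whether the concave case becomes EXP-hard at exponentially small accuracy.

## References

Anonymous. Policy regret minimization in partially observable Markov games. Manuscript under review, n.d.

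R. Arora. Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363, 2026.

R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

E. Ben-Sasson and E. Viola. Short PCPs with projection queries. ECCC TR14-017, 2014.

D. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 2002.

D. Berwanger and M. van den Bogaard. Consensus game acceptors and iterated transductions. arXiv:1501.07131, 2015.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

J. Gan, R. Majumdar, D. Mandal, and G. Radanovic. Stochastic principal-agent problems: efficient computation and learning. arXiv:2306.03832, 2023.

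N. Golowich, A. Moitra, and D. Rohatgi. Planning and learning in partially observable systems via filter stability. *STOC*, 2023.

G. Gutoski and X. Wu. Parallel approximation of min-max problems. *Computational Complexity*, 2013.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.

X. Liu and K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.

S. Miura and S. Zilberstein. A unifying framework for observer-aware planning and its complexity. *UAI*, 2021.

T. Nguyen-Tang and R. Arora. Learning in Markov games with adaptive adversaries: policy regret, fundamental barriers, and efficient algorithms. *NeurIPS*, 2024.

C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 1987.

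G. Peterson and J. Reif. Multiple-person alternation. *FOCS*, 1979.

A. Shamir. IP = PSPACE. *Journal of the ACM*, 1992.

Y. Su and E.-V. Vlatakis-Gkaragkounis. The complexity of strategizing against no-regret learners: pure when it is easy, hard even when mixed. arXiv:2610.36261, 2026.

T. Zahavy, B. O'Donoghue, G. Desjardins, and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.

## A Value Representation and Continuity

### A.1 Proof of Lemma 1 and the affine case

In a single-controller game, the adversary's past actions are functions of its observations and independent coins. Hence $\sigma_h=\Pr(a_h=\cdot\mid o_{1:h})$. Given $\tau_B$, the actions $a_h$ and $b_h$ are independent with laws $\sigma_h$ and $\varphi(\sigma_h)$. This proves (1).

For nonnegative vectors $x,y$ with normalizations $\bar x,\bar y$,
$$\|x\|_1\,\|\bar x-\bar y\|_1\le\|x-y\|_1+\big|\|x\|_1-\|y\|_1\big|\le2\|x-y\|_1.\tag{2}$$
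This remains true if a zero vector is normalized to an arbitrary distribution. Since $0\le u\le1$, it follows that $|U(x)-U(y)|\le(1+2K)\|x-y\|_1$. Applying the sensor does not increase $\ell_1$ distance, which gives the last claim. ∎

If $u$ is affine, then $\mathbb E\,u(\sigma_h)=\mathbb E\,u(\delta_{a_h})$, where $\delta_a$ is the point mass at $a$. The game is then an MDP with reward $r_h(s,a)+\lambda_hu(\delta_a)$. This proves Theorem 1(1).

### A.2 Membership in NEXP

Consider a general game. Let $\pi,\pi'$ be within $\eta$ in $\ell_1$ at every history, with responses $\mu,\mu'$ and forecasts $\sigma,\sigma'$. The trajectory laws satisfy $\|P^{\pi,\mu}-P^{\pi',\mu}\|_1\le H\eta$.

Forecasts do not depend on the adversary's policy, so both can be computed under $\mu$. Summing (2) over adversary histories gives $\mathbb E^{\pi,\mu}\|\sigma_h-\sigma'_h\|_1\le2H\eta$. Replacing the action kernels one at a time now yields
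$$\|P^{\pi,\mu}-P^{\pi',\mu'}\|_1\le H\eta+2LH^2\eta.$$

Rounding a policy to a polynomially fine grid therefore changes its value by at most $\varepsilon/4$. A nondeterministic machine guesses the rounded table and evaluates it within $\varepsilon/4$ by summing over all trajectories. This takes exponential time. ∎

### A.3 Proof of Proposition 1

With a deterministic sensor, the learner knows $o_{1:h}$. Replace $\pi$ by
$$\pi'_h(a\mid o_{1:h},s_h)=\Pr\nolimits^\pi(a_h=a\mid o_{1:h},s_h).$$
By induction, this preserves the law of $(o_{1:h},s_h,a_h)$ for every $h$. It therefore preserves (1). By Lemma 1, we may round $\pi'$ to a polynomially fine grid.

Search the observation tree depth first, carrying the vector $\Pr(o_{1:h},s_h=\cdot)$. At each node, maximize over all maps from states to grid distributions. The objective is the node's contribution to (1) plus the optimal values of its children. Evaluating $u$ within $\varepsilon/(4H)$ suffices. The depth is $H$, and each level uses polynomial space. ∎

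## B The Concave Case Is in PSPACE

### B.1 Proof of Lemma 2

The function $x\mapsto\max_{q\in\Delta(\mathcal A)}\{u(q)-K\|x-q\|_1\}$ is a concave, $K$-Lipschitz extension of $u$ to $\mathbb R^A$. At any $\sigma$ it has a supergradient $z$ with $\|z\|_\infty\le K$. Put $g_\sigma=z+(u(\sigma)-\langle z,\sigma\rangle)\mathbf 1$. Then $\|g_\sigma\|_\infty\le2K+1$, and $\langle g_\sigma,\cdot\rangle\ge u$ on the simplex, with equality at $\sigma$.

Compute estimates $\tilde u$ of accuracy $\eta$ on a rational $\eta$-net of the simplex. Let $\mathcal G$ consist of all $g\in(\eta\mathbb Z\cap[-C,C])^A$ satisfying $\langle g,\cdot\rangle\ge\tilde u$ on the net. Both sets have polynomial size because $A$ is fixed.

Every $g\in\mathcal G$ satisfies $\langle g,\cdot\rangle\ge u-(1+C+K)\eta$. Conversely, rounding $g_\sigma+\eta\mathbf 1$ upward gives a member of $\mathcal G$ whose value at $\sigma$ is at most $u(\sigma)+2\eta$. ∎

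### B.2 Proof of Lemma 3

**Convergence.** Let $J^n(\pi)$ be the value of $\pi$ under the reward of iteration $n$:
$$J^n(\pi)=\sum_h\Big(\mathbb E^\pi r_h+\lambda_h\sum_{o_{1:h}}\big\langle g^n(o_{1:h}),x^\pi(o_{1:h})\big\rangle\Big).$$
Then $J^n(\pi)\ge\hat V(\pi)$ for all $\pi$, with equality at $\pi^n$. Telescoping the value function of $\pi^n$ along a trajectory of $\pi$ gives
$$\hat V(\pi)-\hat V(\pi^n)\le J^n(\pi)-J^n(\pi^n)=\sum_h\mathbb E^\pi\big\langle Q^n(\tau_h,\cdot),\ \pi(\cdot\mid\tau_h)-\pi^n(\cdot\mid\tau_h)\big\rangle.$$

The law of the learner's history $\tau_h$ under $\pi$ does not depend on $n$, because the adversary does not affect transitions. We may therefore sum over $n$ inside the expectation.

For any sequence of gains in $[-G,G]$, Hedge with step $\gamma$ has regret at most $(\log A)/\gamma+\gamma NG^2/2$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Here $|Q^n|\le G$, and rounding adds at most $2AG$ in total. Hence
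$$\frac1N\sum_n\big(\hat V(\pi)-\hat V(\pi^n)\big)\le2HG\sqrt{\frac{\log A}N}+\frac{2AHG}N.$$

**Space.** All action probabilities have denominator $N$. Thus every entry of $x^{\pi^n}$ and $Q^n$ is a sum of terms with a common denominator of polynomial length. These entries, and $\hat V(\pi^n)$, can be computed exactly by enumerating trajectories.

Computing $\pi^n$ calls $Q^i$ for $i<n$. Computing $Q^i$ calls $g^i$ and $\pi^i$, and computing $g^i$ calls $\pi^i$. The recursion has depth $O(N)$, and each level uses polynomial space. ∎

Taking $\eta=\Theta(\varepsilon/H)$ and $N=\Theta(H^4/\varepsilon^2)$ proves membership in Theorem 1(2). The returned policy has the short description $(\mathcal M,\mathcal G,N,n)$.

## C From Curvature to Tests

### C.1 Prescribing the last action

In both reductions, all rewards are paid at step $H$, and $\lambda_H=1$. They lie in an interval of constant length. Shifting $r_H$ and then scaling $r_H$ and $\lambda_H$ by the same constant restores Definition 1. When the learner chooses a bit, one designated action means $1$ and all others mean $0$.

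The last state contains a *prescribed action* $e$, and $r_H$ includes the term $-2(1+2K)\mathbf 1\{a_H\ne e\}$.

**Lemma 4.** *Changing a policy so that it always plays $a_H=e$ does not lower its value.*

*Proof.* Let $p=\Pr(a_H\ne e)$. The change moves the law of $(o_{1:H},a_H)$ by at most $2p$ in $\ell_1$. By Lemma 1, it lowers $\mathbb E\,u(\sigma_H)$ by at most $2(1+2K)p$, which equals the penalty saved. ∎

We assume $a_H=e$ from now on. The world can then confine the forecast to any rational segment of the simplex, by drawing $e$ from distributions on that segment.

### C.2 Two segment lemmas

Parametrize a segment affinely by $q(t)$, $t\in[-1,1]$. Put $f(t)=u(q(t))$, let $c(t)$ be the affine function agreeing with $f$ at $\pm1$, and let $D=c-f$. Then $D(\pm1)=0$, and $D$ is $2K$-Lipschitz.

A continuous midpoint-convex function is convex. So if $u$ is not convex, some rational segment has $D(0)<0$. Likewise, if $u$ is not concave, some rational segment has $D(0)>0$. The segment and the constants below depend only on $u$ and are built into the reductions.

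**Lemma 5 (Variance is penalized).** *If $u$ is not convex, there are a segment and rational $\alpha,\kappa\in(0,1]$ with the following property. For $0<\eta\le\kappa$, one can find in time $\mathrm{poly}(1/\eta)$ a rational $t_0$ with $|t_0|\le1-\alpha$ such that*
$$\mathbb E f(t_0+Z)\le f(t_0)-\kappa\,\mathbb EZ^2+\eta$$
*whenever $\mathbb EZ=0$ and $|Z|\le\alpha$.*

*Proof.* Choose $\kappa$ with $D(0)\le-3\kappa$, and set $F(t)=\kappa t^2-D(t)$. Then $F(\pm1)=\kappa$, $F(0)\ge3\kappa$, and $F$ is $(2K+2)$-Lipschitz. Grid search finds $t_0$ with $F(t_0)\ge\max F-\eta\ge2\kappa$. Hence $|t_0|\le1-\alpha$ for $\alpha=\kappa/(2K+2)$. Expanding $\mathbb EF(t_0+Z)\le F(t_0)+\eta$ gives the claim. ∎

**Lemma 6 (Mixing is penalized).** *If $u$ is not concave, there is a rational $\kappa>0$ with the following property. For $0<\eta\le\kappa$, one can find in time $\mathrm{poly}(1/\eta)$ rational distributions $q_0,q_1$ and $\eta$-approximations of reals $c_0,c_1$ such that*
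$$d(x):=(1-x)c_0+xc_1-u\big((1-x)q_0+xq_1\big)$$
*satisfies $d\ge0$ on $[0,1]$, $d(0),d(1)\le\eta$, and $d\ge\kappa$ on $[1/7,6/7]$.*

*Proof.* Take a segment with $D(0)>0$, and suppose $\eta\le D(0)/2$. Walk right from $0$ in steps of $\eta/(8K)$, estimating $D$ within $\eta/4$. Stop at the first point $t_+$ whose estimate is at most $3\eta/4$.

At every earlier point $D>\eta/2$, and one step changes $D$ by at most $\eta/4$. So the walk stops before reaching $1$, with $D>0$ on $[0,t_+]$ and $D(t_+)\le\eta$. Define $t_-$ by walking left. Take $(q_0,c_0)=(q(t_-),c(t_-))$ and $(q_1,c_1)=(q(t_+),c(t_+))$. Then $d(x)=D((1-x)t_-+xt_+)$, which gives the first two properties.

Lipschitz continuity gives $|t_\pm|\ge D(0)/(4K)$. Let $\mathcal I$ be the component of $\{D>0\}$ containing $0$. For $x\in[1/7,6/7]$, the argument of $D$ lies in $\mathcal I$, at distance at least $D(0)/(14K)$ from its endpoints. This defines a compact set independent of $\eta$. Choose $\kappa\le D(0)/2$ below the positive minimum of $D$ on that set. ∎

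## D PSPACE-Hardness When $u$ Is Not Convex

This covers every concave curve that is not affine.

Every language in PSPACE has a public-coin interactive proof with completeness $1$ and soundness $1/2$ (Shamir, 1992). Append the verifier's gate values to the transcript as final prover bits. We obtain in polynomial time a 3CNF $\psi(v_1,\dots,v_n)$ with $M$ clauses. Its variables are set in order, each by the prover or by a fair coin. The best probability of satisfying $\psi$ is $1$ on yes-instances and at most $1/2$ on no-instances.

**World.** Apply Lemma 5 with
$$\omega=\frac{\kappa\alpha^2}{5M^4},\qquad\eta=\frac\omega{20}.$$

1. The initial state contains a uniform clause index $j$, which the sensor does not display.
2. The variables are set one per step, with the learner acting as prover. The learner then sets a claim bit $v_{n+1}$. The state stores $j$, the latest bit, and whether clause $j$ is satisfied so far. The sensor displays only the latest bit.
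3. The last transition draws an independent uniform $i\in[M]$ and a prescribed action
$$e\sim q\big(t_0+\alpha(\mathbf 1\{i=j\}-1/M)\big).$$
The sensor displays only $i$.

The learner also receives the bonus $\omega\,v_{n+1}\big(1-M\cdot\mathbf 1\{\text{clause }j\text{ is false}\}\big)$. The game has polynomial size.

Write $v=v_{1:n+1}$. The final forecast is $q(t_0+Z)$, where
$$Z=\alpha\big(\Pr(j=i\mid v,i)-1/M\big),\qquad\mathbb EZ=0,\qquad|Z|\le\alpha.$$

**Completeness.** The learner follows a perfect prover, ignores $j$, and claims success. Then $Z=0$, and $V=f(t_0)+\omega$.

**Soundness.** Fix any policy. Let $P_j$ be the law of $v$ given $j$, and define
$$\bar P=\frac1M\sum_jP_j,\qquad\Lambda=\frac1M\sum_j\|P_j-\bar P\|_1.$$
Bayes' rule gives $\mathbb E|Z|=\alpha\Lambda/M$, so $\mathbb EZ^2\ge\alpha^2\Lambda^2/M^2$.

Replacing each $P_j$ by $\bar P$ changes the expected bonus by at most $\omega M\Lambda$. After this replacement, the expected bonus is
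$$\omega\,\mathbb E_{\bar P}\big[v_{n+1}(1-\#\text{false clauses})\big]\le\omega\,\bar P(\psi).$$
Lemma 5, followed by maximization over $\Lambda$, gives
$$V(\pi)\le f(t_0)+\eta+\omega\bar P(\psi)+\omega M\Lambda-\frac{\kappa\alpha^2\Lambda^2}{M^2}\le f(t_0)+\omega\Big(\bar P(\psi)+\frac1{10}\Big).\tag{3}$$

The law $\bar P$ is produced by a legitimate prover, which samples $j$ privately and runs $\pi$. So $\bar P(\psi)\le1/2$ on no-instances, and $V^\star\le f(t_0)+0.6\,\omega$.

The gap is inverse polynomial, and $f(t_0)$ can be approximated within $\omega/20$. This completes Theorem 1(2). ∎

## E NEXP-Hardness When $u$ Is Not Concave

### E.1 Dependency formulas with a gap

A *dependency formula* is a 3CNF $\psi(z,y)$ with universal bits $z\in\{0,1\}^n$, together with a set $I_k\subseteq[n]$ for each existential bit $y_k$. An *assignment* specifies each $y_k$ as a function of $z_{I_k}$.

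**Lemma 7.** *Every language in NEXP reduces in polynomial time to a dependency formula and an inverse-polynomial $\zeta>0$, with the following guarantees. On yes-instances, some assignment satisfies $\psi$ for all $z$. On no-instances, every assignment fails for at least a $\zeta$ fraction of $z$.*

We use the following theorem of Ben-Sasson & Viola (2014). For a language in NEXP, one can compute in polynomial time a decision circuit and query maps $p_1,\dots,p_Q$ from random strings $z$ to $\{0,1\}^\ell$. Each output bit of each $p_k$ is a constant, an input bit, or a negated input bit. On yes-instances, some $Y:\{0,1\}^\ell\to\{0,1\}$ makes the circuit accept $(Y(p_k(z)))_{k\le Q}$ for every $z$. On no-instances, every $Y$ is accepted with probability at most $1/2$.

*Proof of Lemma 7.* The image $W_k$ of $p_k$ is an affine subspace over $\mathbb F_2$. The values of the input bits read by $p_k$ correspond bijectively to $W_k$. Introduce an existential bit $y_k$ depending on exactly those inputs. Assigning $y_k$ amounts to choosing a table $Y_k$ on $W_k$. We require that the circuit accept $(y_1,\dots,y_Q)$.

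To make the tables agree, add universal bits $z'_1,\dots,z'_\ell$. Consider a pair $k\ne l$ for which $W=W_k\cap W_l$ is nonempty, of dimension $m$. Choose $m$ coordinates $J$ such that projection onto $J$ is a bijection from $W$ to $\{0,1\}^m$. Since $W_k$ also projects onto $\{0,1\}^m$, the entries of $p_k(z)_J$ are literals of distinct input bits.

For $0\le i\le m$, let $X^i$ be $p_k(z)_J$ with its first $i$ entries replaced by $z'_1,\dots,z'_i$. Introduce a bit $y^i$ depending on the universal bits that appear in $X^i$. Require
$$p_k(z)\in W\ \Rightarrow\ y_k=y^0,\qquad X^{i-1}=X^i\ \Rightarrow\ y^{i-1}=y^i.$$
Build the same chain for $l$, sharing its last bit $y^m$ with the chain for $k$. Finally, convert the conjunction of all requirements to a 3CNF, using gate variables that depend on all universal bits.

On a yes-instance, set $y_k=Y(p_k(z))$. Let $y^i$ be the value of $Y$ at the point of $W$ with projection $X^i$. All requirements then hold.

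Conversely, suppose an assignment fails with probability less than $\zeta=1/(20Q^2\ell)$. Each $y^i$ is a function of $X^i$, and so defines a table on $W$. The event $X^{i-1}=X^i$ has probability $1/2$, and given this event the common string is uniform. Consecutive tables therefore differ on at most $2\zeta|W|$ points. The table of $y^0$ differs from $Y_k$ on at most $\zeta|W_k|$ points of $W$.

Adding along both chains, whenever $|W_l|\le|W_k|$ we obtain
$$\#\{v\in W:Y_k(v)\ne Y_l(v)\}\le(4\ell+2)\,\zeta\,|W_k|.$$
Order the subspaces by increasing size. Define $Y(v)$ using the first subspace containing $v$, and arbitrarily if there is none. Then $\Pr(Y(p_k(z))\neq y_k)\le Q(4\ell+2)\zeta$ for each $k$. The verifier accepts $Y$ with probability at least $1-\zeta-Q^2(4\ell+2)\zeta>1/2$. Hence the input is a yes-instance. ∎

### E.2 The game

Create one *mode* for each universal bit, each existential bit and each clause. Let $M$ be the number of modes. The *labels* of a bit mode are $0$ and $1$. The labels of a clause mode are its three literal positions.

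A *conflict* is an ordered pair of labeled modes, of one of two forms:

- a clause labeled by a literal, followed by that literal's variable labeled with the value that falsifies it;
- $(y_k,0)$ followed by $(y_k,1)$.

Let $\Gamma$ be the number of conflicts. Apply Lemma 6 with $\eta=\kappa\zeta/(20nM\Gamma)$.

**World.**

1. A uniform mode is drawn and kept in the state. The sensor does not display it.
2. Uniform bits $z_1,\dots,z_n$ appear in the state one per step, and the sensor displays them. The exception is that in mode $y_k$, each bit with index outside $I_k$ is independently displayed as $\bot$ with probability $1/(2n)$. Past bits are dropped from the state, except that mode $z_i$ retains $z_i$.
3. The learner names a label using two binary choices, while the sensor is blank. In mode $z_i$, the label is set to $z_i$ regardless of these choices.
4. The last transition draws a uniform conflict. If the labeled mode is its first or second member, set $\xi=0$ or $\xi=1$ respectively, and display the conflict. Otherwise set $\xi=0$ and display "idle". Draw $e\sim q_\xi$.

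The last reward includes $-\tilde c_\xi$, where $\tilde c_\xi$ is the approximation of $c_\xi$ from Lemma 6. The game has polynomial size.

Let $X=\Pr(\xi=1\mid o_{1:H})$. The final forecast is $(1-X)q_0+Xq_1$, and $\mathbb E[(1-X)c_0+Xc_1]=\mathbb E\,c_\xi$. Therefore
$$\big|V(\pi)+\mathbb E\,d(X)\big|\le\eta.\tag{4}$$

**Completeness.** The learner answers according to a satisfying assignment, and names a true literal in each clause mode.

Suppose both members of a displayed conflict have positive probability given the displayed string. In every mode, the label depends only on bits that cannot be hidden in that mode. So both members carry their honest labels at one common completion $z$ of the string. This is impossible, because honest labels at a common $z$ never conflict.

Thus $X\in\{0,1\}$ always, and (4) gives $V^\star\ge-2\eta$.

**Soundness.** Fix any policy. For each mode $\mu$, let $\ell_\mu(z)$ be a most likely label given $\mu$ and $z$. Let $B$ be the fraction of $z$ at which these labels contain a clause conflict. Define
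$$B_{k,i}=\Pr_z\big(\ell_{y_k}(z)\neq\ell_{y_k}(z^{\oplus i})\big),$$
where $z^{\oplus i}$ is $z$ with bit $i$ flipped.

*Step 1: Violations are frequent.* For an independent uniform $\bar z$, define $y_k(z)$ by evaluating $\ell_{y_k}$ on $z$ with the coordinates outside $I_k$ replaced by those of $\bar z$. For each $\bar z$, this is a valid assignment. Replacing one coordinate at a time shows that
$$\Pr\big(y_k(z)\ne\ell_{y_k}(z)\big)\le\sum_{i\notin I_k}B_{k,i}.$$
If the labels at $z$ contain no clause conflict, they satisfy $\psi$. On a no-instance, Lemma 7 therefore gives
$$B+\sum_k\sum_{i\notin I_k}B_{k,i}\ge\zeta.\tag{5}$$

*Step 2: Each violation is charged.* Put $\nu=2^{-n}/(M\Gamma)$. Given the mode and $z$, the learner's label is independent of the sensor noise.

Suppose the labels at $z$ contain a clause conflict. Consider the adversary's view that displays all of $z$ and then this conflict. In any mode, nothing is hidden with probability at least $1/2$, and a most likely label has probability at least $1/3$. Each member of the conflict therefore contributes mass in $[\nu/6,\nu]$ to the view. The view has probability at least $\nu/3$, and on it $X\in[1/7,6/7]$.

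Suppose instead that $\ell_{y_k}(z)\ne\ell_{y_k}(z^{\oplus i})$ with $i\notin I_k$. Consider the view that displays $z$ with exactly bit $i$ hidden, followed by the conflict between $(y_k,0)$ and $(y_k,1)$. This hiding pattern has probability at least $1/(4n)$. So the view has probability at least $2\nu/(4n)$, and it accounts for both strings $z$ and $z^{\oplus i}$. The two strings are equally likely given the view, and each label has probability at least $1/2$ on one of them. Hence $X\in[1/4,3/4]$.

All these views are distinct, and $d\ge0$ on every other view. By (5),
$$\mathbb E\,d(X)\ge\frac{\kappa\zeta}{4nM\Gamma}=5\eta.$$
Then (4) gives $V^\star\le-4\eta$. Together with Appendix A.2, this proves Theorem 1(3). ∎

## F General Games and Policy Regret

### F.1 Proof of Theorem 2

A constant $\varphi$ can be averaged into the transitions and rewards, leaving an MDP. Membership in NEXP was shown in Appendix A.2. For hardness, it suffices to find $w$ for which $u$ is not concave.

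If some coordinate $\varphi_{b_0}$ is not affine, then $\varphi_{b_0}$ and $1-\varphi_{b_0}$ cannot both be concave. Take $w=\mathbf 1\{b=b_0\}$ or its complement accordingly.

If $\varphi$ is affine and not constant, choose $a_0,a_1,b_0$ with $\varphi_{b_0}(\delta_{a_1})>\varphi_{b_0}(\delta_{a_0})$. Take $w=\mathbf 1\{a=a_1,\,b=b_0\}$. Along the edge from $\delta_{a_0}$ to $\delta_{a_1}$, the curve $u$ is a quadratic with positive leading coefficient.

Now apply Appendix E. To make rewards depend only on the learner's observation, add a final state that stores $(s_H,a_H,b_H)$ and pay the reward there. ∎

### F.2 Proof of Theorem 3

**Part 1.** We follow the optimistic scheme of Jaksch et al. (2010). Put
$$\rho(n)=6\sqrt{S\log(2SAHT)/\max(1,n)}.$$
An empirical distribution from $n$ samples on $S$ points has $\ell_1$ error at least $x$ with probability at most $2^Se^{-nx^2/2}$. By a union bound, with probability at least $1-1/T$, every empirical transition row is always within $\rho(n)/2$ of the truth, where $n$ is its visit count. The complementary event contributes $O(H)$ to the expected regret.

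In each episode, enumerate the transition kernels with denominator $ST$ whose rows are within $\rho(n)$ of the empirical rows. Plan in each to accuracy $T^{-1/2}$, and play the policy with the largest estimated value. If there is no such kernel, play any policy.

On the good event, the list contains a kernel within $1/T$ of the truth in every row. Lemma 1 and a stepwise comparison of trajectory laws then give
$$V^\star-V(\pi^t)\le O\Big(\frac1{\sqrt T}+\frac{H^2}T\Big)+2(2+2K)H\,\mathbb E^{\pi^t}\sum_h\rho\big(n^t_h(s_h,a_h)\big),$$
where $n_h^t$ counts visits before episode $t$. For each $h$, we have $\sum_t\max(1,n_h^t(s_h^t,a_h^t))^{-1/2}\le3\sqrt{SAT}$. Summing proves the regret bound.

For concave $u$, the enumeration and Algorithm 1 use polynomial space. For affine $u$, replace the enumeration by backward induction over the $\ell_1$ balls. This maximizes jointly over kernels and policies in polynomial time, and the same analysis applies.

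**Parts 2 and 3.** Suppose a learner has low regret. For any inverse-polynomial $\varepsilon$, some polynomial $T$ makes its expected average regret at most $\varepsilon$. Hence every game has an $\varepsilon$-optimal policy of the permitted kind, with size polynomial in $|\mathcal M|$.

For part 2, use the games of Appendix D with $\varepsilon=\omega/10$ before rescaling. By (3), on a yes-instance some polynomial-size circuit policy has $\bar P(\psi)\ge0.8$. Merlin sends this circuit. Arthur samples $j$, simulates the transcript, and checks $\psi$. On a no-instance, every circuit succeeds with probability at most $1/2$. Thus PSPACE ⊆ MA, and the reverse inclusion always holds.

For part 3, use the games of Appendix E with $\varepsilon$ equal to a quarter of the gap. Enumerate all programs within the length bound. Discard those that exceed the space bound, loop, or return an invalid distribution at some history. Evaluate each remaining program within $\varepsilon$ using (1). All of this takes polynomial space, and the largest value separates yes-instances from no-instances. Thus NEXP ⊆ PSPACE, and again the reverse inclusion always holds. ∎
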